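# Extreme Linearity: Max-Domains of Attraction Replace Ellipticity in Most Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moment methods for dimension reduction rely on the linearity condition, which is usually secured by assuming elliptical covariates. We show that a tail version of this condition follows from univariate extreme-value theory. Let $X$ be an integrable random vector charging no hyperplane, almost all of whose projections lie in a max-domain of attraction with index below one. Outside a set of directions $\beta$ of vanishing measure, every projection that is tail dependent with $\beta^\top X$ has an asymptotically linear regression, in an integrated sense, on the extreme values of $\beta^\top X$. No joint tail model is assumed. A version for limit laws holds at every direction around which the attraction is uniform. We then consider forward single-index models with unknown link, in which the response is tail dependent with the index. Under rank and moment conditions, one convex fit of least-squares type is consistent for most directions, and for every direction of uniform attraction. Extreme-PLS can be inconsistent in these models.

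*Keywords:* Extreme-value analysis, Dimension reduction, Linearity condition, Single-index model.
*2020 MSC:* 62G32, 60G70, 62H12, 62E20.

## 1. Introduction

A central question in regression for extremes is which linear combination $\beta^\top X$ of a $p$-dimensional covariate drives the large values of a response $Y$. Extreme observations are scarce, so one would like to find $\beta$ without estimating the link function.

In the bulk of the distribution this is possible under the *linearity condition*, which requires $\mathbb E(X\mid\beta^\top X)$ to be affine in $\beta^\top X$. Any convex criterion then recovers $\beta$ up to a scalar [21], and sliced inverse regression [20] rests on the same property. Since $\beta$ is unknown, the condition is imposed in all directions. With finite variances, this forces $X$ to be elliptical [11]. The classical way out is due to Hall and Li [17]: approximate linearity holds for most $\beta$ as $p\to\infty$. Their result concerns typical values of $\beta^\top X$, not its tail.

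Several methods have been designed for extreme responses, see [12] for a survey. The tail single-index estimator of [24] and tail inverse regression [1] assume the linearity condition. The guarantees of [13] are for a known subspace. Extreme partial least-squares (EPLS) [8], extended in [2, 14], maximizes the covariance between $w^\top X$ and $Y$ given that $Y$ is large. It dispenses with linearity by postulating an inverse model $X=g(Y)\beta+\varepsilon$, whose noise is lighter-tailed than its signal. In that model, the covariates attached to extreme responses concentrate on a single ray. When they spread in all directions, as they typically do in a forward model $Y=g(\beta^\top X)+\varepsilon$, EPLS can miss the index (Section 4). One may also give up link-free estimation and fit the link [19] or, under joint regular variation, a non-parametric homogeneous predictor [5].

Linear regressions in the tail are known under particular joint models. They appear under multivariate regular variation and related conditions [3, 22], for some sums of independent losses [10], and in the high risk limit laws of [4]. Such assumptions go beyond the behaviour of projections: even regular variation of all projections does not imply multivariate regular variation [18].

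We prove that no joint model is needed. If the projections of $X$ lie in max-domains of attraction with index below one, then linearity holds asymptotically in the tail for most directions. This is a counterpart of the Hall–Li theorem in which the dimension is fixed and the threshold grows. Heavy-tailed, light-tailed and bounded covariates are covered by one argument, and the extreme-value index may depend on the direction. We deduce a counterpart of the Li–Duan theorem [21]: under tail dependence, rank and moment conditions, a convex fit to the exceedance indicators recovers such an index without estimation of the link.

Section 2 states the linearity theorems. Section 3 introduces the regression model and the estimator. Section 4 gives examples and counterexamples, and Section 5 is a short discussion. All proofs are collected in the Appendix.

## 2. Linearity in the tails

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$, and let $\sigma$ be the uniform probability on the unit sphere. We assume throughout:

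**(A$_1$)** $\mathbb E\|X\|<\infty$ and $\mathbb P(X\in H)=0$ for every affine hyperplane $H$.

For $b\ne0$ and $\alpha\in(0,1)$, put
$$Q(b,\alpha)=\inf\{t:\mathbb P(b^\top X>t)\le\alpha\},\qquad a(b,\alpha)=Q(b,\alpha/2)-Q(b,\alpha)>0.$$
The tail event $\mathcal T(b,\alpha)=\{b^\top X>Q(b,\alpha)\}$ has probability $\alpha$. The variable $b^\top X$ lies in the max-domain of attraction of index $\xi\in\mathbb R$ if and only if, for all $s>0$,
$$z_{b,\alpha}(s):=\frac{Q(b,s\alpha)-Q(b,\alpha)}{a(b,\alpha)}\ \longrightarrow\ z_\xi(s):=\frac{s^{-\xi}-1}{2^\xi-1}\quad\text{as }\alpha\to0, \tag{1}$$
where $z_0(s)=-\log_2s$, see [16, Section 1.1]. Let $\Omega$ be an open subset of the sphere. Our only tail assumption is:

**(A$_2$)** For $\sigma$-almost every $b\in\Omega$, (1) holds with some $\xi=\xi(b)<1$.

No uniformity in $b$ and no regularity of $\xi(\cdot)$ are required. The assumption holds on the whole sphere for finite mixtures of non-degenerate Gaussian laws and for uniform laws on polytopes. If $X$ is multivariate regularly varying with exponent larger than one, it holds on the set of $b$ such that the limit measure charges $\{b^\top x>0\}$.

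For $\chi\in(0,1)$, we measure the departure from linearity by
$$\Delta_\chi(\beta,\alpha)=\sup_b\ \inf_{A,B\in\mathbb R}\ \sup_{0<s\le1}\ \frac{\left|\mathbb E\left[(b^\top X-A-B\beta^\top X)\,\mathbb 1_{\mathcal T(\beta,s\alpha)}\right]\right|}{\alpha\,a(\beta,\alpha)},$$
where $b$ ranges over the unit vectors with $\mathbb P(\mathcal T(b,\alpha)\mid\mathcal T(\beta,\alpha))\ge\chi$. The numerator vanishes for all $s$ exactly when $\mathbb E(b^\top X\mid\beta^\top X)=A+B\beta^\top X$ on $\mathcal T(\beta,\alpha)$.

The vectors $b$ involved are the competitors of $\beta$, whose extremes overlap those of $\beta^\top X$. They form a neighbourhood of $\beta$ adapted to the law of $X$. For a standard Gaussian vector, its radius is of order $a(\beta,\alpha)$.

**Theorem 1.** *Assume (A$_1$) and (A$_2$). Let $\alpha_n\to0$ and $\epsilon>0$. There are Borel sets $\mathcal B_n\subset\Omega$, with $\sigma(\Omega\setminus\mathcal B_n)\le\epsilon$ for large $n$, such that for every $\chi\in(0,1)$,*
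$$\sup_{\beta\in\mathcal B_n}\Delta_\chi(\beta,\alpha_n)\longrightarrow0 .$$

Thus $\Delta_\chi(\beta,\alpha)\to0$ in probability as $\alpha\to0$ when $\beta$ is drawn uniformly from $\Omega$.

The idea is the following. The gradient of $b\mapsto\int_0^{s\alpha}Q(b,u)\,du$ is $\mathbb E(X\mathbb 1_{\mathcal T(b,s\alpha)})$, an identity familiar from risk allocation [15]. By (1), this integral is, as a function of $s$, close to the plane spanned by $s$ and $\int_0^sz_\xi$. Linearity says that its gradient lies in the same plane. The difficulty is that (1) is a pointwise limit, which cannot be differentiated, and that the relevant neighbourhoods of $\beta$ may shrink with arbitrary eccentricity.

For statistical use we need a version in terms of limit laws. Fix $\alpha_n\to0$ and write $\mu_n=\mathbb P/\alpha_n$. All definitions and statements below apply to subsequences as well.

Let $W_n$ be random variables with continuous laws, and let $q_n(s)$ be the upper quantile of $W_n$ at level $s\alpha_n$. We say that $W_n$ has *type $\xi$* with constants $t_n\in\mathbb R$ and $r_n>0$ if $(q_n(s)-t_n)/r_n\to z_\xi(s)$ for all $s>0$. By monotonicity, this convergence is locally uniform.

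Given unit vectors $\beta_n$, set
$$a_n=a(\beta_n,\alpha_n),\qquad Z_n=\frac{\beta_n^\top X-Q(\beta_n,\alpha_n)}{a_n},\qquad S_n=\frac{\bar F_n(\beta_n^\top X)}{\alpha_n},$$
where $\bar F_n$ is the survival function of $\beta_n^\top X$. Under $\mu_n$, the distribution of $S_n$ is Lebesgue measure on $(0,1/\alpha_n)$, and $Z_n=z_{\beta_n,\alpha_n}(S_n)$ almost surely.

A *score* is a sequence $V_n=(b_n^\top X-c_n)/a_n$ with $b_n\in\mathbb R^p$ and $c_n\in\mathbb R$. Along a subsequence, the image of $\mu_n$ by $(S_n,V_n)$ converges weakly on every window $[0,M]\times[-\infty,\infty]$ to a measure $\rho=ds\,\kappa(s,dv)$, where $\kappa$ is a Markov kernel. A score with limit $\kappa$ is *admissible* if, for some $s_0>0$,
$$\sup_n\|b_n\|<\infty,\qquad \sup_n\mu_n(V_n>0)<\infty,\qquad \int_0^{s_0}\!\!\int|v|\,\kappa(s,dv)\,ds<\infty .$$

**Definition 1.** The sequence $(\beta_n)$ is *tail-linear* if $\beta_n^\top X$ has a type $\xi<1$ and the following holds. For every admissible score along any subsequence, there are $A,B\in\mathbb R$ such that $\kappa(s,\cdot)$ is integrable with mean $A+Bz_\xi(s)$ for almost every $s>0$.

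**Theorem 2.** *Assume (A$_1$).*

*(i) Under (A$_2$), the sets $\mathcal B_n$ of Theorem 1 can be chosen so that every sequence $\beta_n\in\mathcal B_n$ for which $\xi(\beta_n)$ converges is tail-linear.*

*(ii) Suppose that, for each $s$, (1) holds uniformly over $b$ in a neighbourhood of $\beta$, with $\xi(\cdot)$ bounded there and $\xi(\beta)<1$. Then the constant sequence $\beta$ is tail-linear for every $\alpha_n\to0$.*

## 3. Single-index regression: estimator and main properties

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $Y$ has a continuous distribution with upper quantile function $y(\cdot)$. Let $k=k_n$ be integers such that
$$\alpha_n:=k/n\to0,\qquad k/\log n\to\infty,$$
and put $y_n=y(\alpha_n)$. The index is a fixed unit vector $\beta$ satisfying (1), and $a_n,Z_n,S_n$ are built from it. We consider the following forward model.

**(M)** There is a measurable $w:(0,\infty)\to[0,1]$, bounded away from zero near the origin, such that
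$$\mathbb E\left|\mathbb P(Y>y_n\mid X)-w(S_n)\right|=o(\alpha_n).$$

This is the tail conditional independence of [1], with a link that stabilizes on the scale of the extremes of $\beta^\top X$. It implies $\int_0^\infty w=1$, so that $Y$ and $\beta^\top X$ are tail dependent. The function $w$ is unknown and is not assumed to be monotone. The model contains the forward analogue of the EPLS model, with additive noise depending arbitrarily on $X$.

**Proposition 1.** *Let $Y=g(\beta^\top X)\zeta+\varepsilon$, where $g$ is positive and non-decreasing, and the survival function of $g(\beta^\top X)$ is regularly varying with index $-1/\gamma<0$. Let $\zeta>0$ be independent of $X$, and let $\mathbb E\zeta^q+\mathbb E|\varepsilon|^q<\infty$ for some $q>1/\gamma$. Then (M) holds with $w(s)=\mathbb P(\zeta^{1/\gamma}>s\,\mathbb E\zeta^{1/\gamma})$.*

Let $\psi$ be differentiable and strictly convex, with $\psi(0)=\psi'(0)=0$ and $\psi(v)=O(|v|^r)$ at infinity for some $r\ge1$. Examples are $v^2$, with $r=2$, and $\sqrt{1+v^2}-1$, with $r=1$. Let $T_i=1$ for the $k$ largest responses and $T_i=0$ otherwise. Over affine functions $V$, we minimize
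$$\hat R_n(V)=\frac1k\sum_{i=1}^n\Big\{T_i\,\psi\big(V(X_i)-1\big)+(1-T_i)\,\psi\big(V(X_i)_+\big)\Big\}. \tag{2}$$
For $k>p$, this criterion is almost surely strictly convex and coercive. Let $\hat\beta$ be the normalized slope of its minimizer $\hat V$, defined arbitrarily if the slope vanishes.

When $\psi(v)=v^2$, the slope is $\widehat{\operatorname{var}}(X)^{-1}\widehat{\operatorname{cov}}(X,T)$, computed on the observations with $T_i=1$ or $\hat V(X_i)>0$. It is thus a tail covariance as in EPLS, corrected by an inverse tail covariance matrix.

Two further conditions are needed.

**(A$_3$)** There is $c>0$ such that $\mathbb P(|h^\top X-t|>ca_n\mid Y>y_n)\ge c$ for all unit vectors $h$, all $t\in\mathbb R$ and all large $n$.

**(A$_4$)** $r\xi(\beta)<1$, and $|Z_n|^r$ is uniformly integrable given $Y>y(2\alpha_n)$.

Condition (A$_3$) is the rank condition of linear regression, imposed on the extreme observations. It fails in the inverse model of [8], so the two settings are complementary. By Karamata's theorem, (A$_4$) holds whenever $0<\xi(\beta)<1/r$ and $\mathbb P(\beta^\top X<-t)=O(\mathbb P(\beta^\top X>t))$. It also holds in Proposition 1 when $r\xi(\beta)<1$ and $\zeta,\varepsilon$ are bounded.

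**Theorem 3.** *Assume (A$_1$), (M), (A$_3$) and (A$_4$), and suppose that the constant sequence $\beta$ is tail-linear. In (ii) and (iii), probabilities refer to a new observation, given the sample.*

*(i) $\hat\beta\to\beta$ in probability.*

*(ii) For every $\epsilon>0$, $\ \inf_t\mathbb P(|\hat\beta^\top X-\beta^\top X-t|>\epsilon a_n\mid Y>y_n)\to0$ in probability.*

*(iii) There is $s_1>0$ such that $\mathbb P\big(\mathcal T(\hat\beta,s\alpha_n)\mid\mathcal T(\beta,s\alpha_n)\big)\to1$ in probability for every $s\in(0,s_1)$.*

Statements (ii) and (iii) can be much stronger than (i), since $a_n\to0$ for bounded or Gaussian covariates. By (iii), the estimated and true indices raise asymptotically the same alarms at rate $s\alpha_n$. Combining Theorems 2 and 3 removes the linearity assumption.

**Corollary 1.** *Assume (A$_1$).*

*(i) Assume (A$_2$). Let $(\mathbb P_\beta)_{\beta\in\Omega}$ be a measurable family of laws of $(X,Y)$, all with the given law of $X$. Suppose that $\mathbb P_\beta$ satisfies (M), (A$_3$) and (A$_4$) with index $\beta$, for almost every $\beta$. Then, for all $\epsilon>0$,*
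$$\int_\Omega\mathbb P_\beta\big(\|\hat\beta-\beta\|>\epsilon\big)\,\sigma(d\beta)\longrightarrow0 .$$

*(ii) If $\beta$ is as in Theorem 2(ii), then (M), (A$_3$) and (A$_4$) imply all the conclusions of Theorem 3.*

## 4. Examples and counterexamples

Below, $R$ is a Pareto variable with $\mathbb P(R>t)=t^{-\nu}$ for $t\ge1$, where $\nu>2$.

**Example 1 (EPLS in a forward model).** Let the coordinates $X^{(j)}$ of $X$ be independent copies of $R$, and let $Y=\beta^\top X$ with all $\beta_j>0$. Given $Y>y$, the vector $X/y$ converges in law to $Re_J/\beta_J$. Here $(e_j)$ is the canonical basis, $J$ is independent of $R$, and $\mathbb P(J=j)\propto\beta_j^\nu$. Second moments converge too, since $0\le\beta_jX^{(j)}\le Y$. The EPLS direction therefore converges to the direction of
$$(\beta_1^{\nu-1},\dots,\beta_p^{\nu-1}),$$
which differs from $\beta$ unless all $\beta_j$ are equal. The standardized tail mean, on which first-order tail inverse regression [1] is built, has the same limiting direction.

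In contrast, least squares in (2) is consistent. Indeed, $\mathbb P(b^\top X>t)\sim t^{-\nu}\sum_jb_j^\nu$ for positive $b$, locally uniformly by monotonicity in $b$. The limit law above lies in no affine hyperplane, which gives (A$_3$). Corollary 1(ii) applies with $w=\mathbb 1_{(0,1)}$.

**Example 2 (exceptional directions exist).** Let $X=(R,R^2)$. Every projection satisfies (1), with $\xi(b)\in\{2/\nu,1/\nu,-1,-2\}$. Take $\beta=(1,0)$ and $t=Q(\beta,\alpha)$. The projection $R+R^2/t$ has the same tail events as $R$. After division by $t$, it is a fixed non-affine function of $R/t$. Hence $\Delta_\chi(\beta,\alpha)$ stays away from zero, and $\beta$ is not tail-linear.

**Example 3 ((A$_2$) cannot be dropped).** Let $X=(R,R\sin\log R)$. All projections with $|b_2|<b_1/2$ are increasing functions of $R$, and their tails are within constant factors of a Pareto tail. Two non-parallel such projections are not affinely related on any interval of values of $R$. The corresponding infimum in $\Delta_\chi$ is a positive, continuous and periodic function of $\log\alpha$. Thus $\Delta_\chi(\beta,\alpha)$ stays away from zero for every $\beta$ in an open set.

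**Example 4 (two indices).** Let $X=R\,(1,U,U^2)$, with $U$ uniform on $(0,1)$ and independent of $R$. Theorem 2(ii) applies at every positive direction. Yet $X^{(3)}=(X^{(2)})^2/X^{(1)}$ at every level. Regressions on two projections need not become linear.

## 5. Discussion

For integrable covariates charging no hyperplane, the assumption that justifies univariate extrapolation also supplies the linearity needed for link-free estimation of a single index, in most directions. Examples 2–4 show that the exceptional set, the attraction assumption and the restriction to one index cannot simply be removed.

The results are qualitative and concern a fixed dimension. No rate is claimed, since (1) and (M) are first-order conditions. We do not know whether convergence in probability in Theorem 1 can be improved to convergence for almost every direction. Responses that are asymptotically independent of their index are not covered.

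## 6. Appendix: Proofs

Paragraph 6.1 contains four lemmas, from which the main results are derived in Paragraph 6.2. We write $z=z_\xi$ when there is no ambiguity, and $|K|$ for the Lebesgue measure of a set $K$.

### 6.1. Preliminary results

We shall use the identities
$$z_\xi(s)-z_\xi(2s)=(2s)^{-\xi},\qquad z_\xi(2^{-i})=\sum_{l=0}^{i-1}2^{l\xi}. \tag{3}$$
If (1) holds, then $a(b,\alpha/2)/a(b,\alpha)\to2^\xi$. Iterating gives
$$\frac{\log a(b,\alpha)}{\log(1/\alpha)}\to\xi,\qquad 0\le z_{b,\alpha}(s)\le z_{\xi'}(s/2)\quad(0<s\le1), \tag{4}$$
where the bound holds for any $\xi'>\xi$ and all small $\alpha$. In particular, $z_{b,\alpha}\to z_\xi$ in $L^r(0,1)$ when $r\xi<1$.

In the first two lemmas, $\beta_n^\top X$ has type $\xi<1$ and $V_n$ is an admissible score with limit $\rho=ds\,\kappa(s,dv)$.

**Lemma 1.** *There is $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $Z_n+\delta V_n$ has some type $\xi'$ with constants $(t_n,r_n)$, then $t_n$, $r_n$ and $1/r_n$ are bounded.*

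**Proof.** We may take $s_0\le1/2$. For some $L$, the event $\{S_n<s_0,\ |V_n|\le L,\ Z_n\le L\}$ has $\mu_n$-mass at least $s_0/2$ for large $n$. On this event $Z_n\ge1$. So, if $\delta\le\delta_0:=1/(2L)$, the variable $W_n=Z_n+\delta V_n$ lies in $[1/2,L+1]$ there. Moreover, $\mu_n(W_n>0)\le C$ for some constant $C>1$.

Let $q_n$ be the quantile function of $W_n$. We have $q_n(s_0/4)\ge1/2$ and $q_n(C)\le0$, so $1/r_n$ is bounded. Put $m_n=\mu_n(W_n>L+1)\le C$. Both $q_n(m_n+s_0/8)$ and $q_n(m_n+s_0/4)$ lie in $[1/2,L+1]$. By locally uniform convergence, their difference is at least a positive multiple of $r_n$. Hence $r_n$ is bounded, and then so is $t_n$. □

The next lemma turns stability of the type into linearity.

**Lemma 2.** *If $Z_n+\delta V_n$ has type $\xi$ for all small $\delta>0$, then there are $A,B$ such that $\kappa(s,\cdot)$ is integrable with mean $A+Bz(s)$ for almost every $s$.*

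**Proof.** Multiplying $V_n$ by a small constant, we may assume that the hypothesis and Lemma 1 apply for all $\delta\le1$. Extract a subsequence along which, for each $\delta\in\{1,1/2,1/3,\dots\}$, the quantile function of $Z_n+\delta V_n$ converges to $q_\delta=t_\delta+r_\delta z$, with $r_\delta>0$. Then
$$\mu_n(Z_n+\delta V_n>x)\to G_\delta(x):=|\{s>0:q_\delta(s)>x\}|.$$
Put $W_\delta=z(s)+\delta v$. The portmanteau theorem gives $\rho(W_\delta>x)\le G_\delta(x)$, and hence
$$\int(W_\delta-x)_+\,d\rho\le\int_0^\infty(q_\delta-x)_+\,ds. \tag{5}$$
Since $\xi<1$, the right-hand side is finite for large $x$. So $v_+$ is $\rho$-integrable on every window, and $D(u)=\int_{\{s<u\}}v\,d\rho\in[-\infty,\infty)$ is well defined for $u>0$. Taking $x=q_\delta(u)$ in (5) yields
$$\int_0^uz+\delta D(u)\le ux+\int(W_\delta-x)_+\,d\rho\le\int_0^uq_\delta. \tag{6}$$

For the reverse bound, write $Z_n+\delta V_n=(1-\delta)Z_n+\delta(Z_n+V_n)$. On $\{S_n>2u\}$ we have $Z_n\le z(2u)+o(1)$. Therefore, for $x\ge z(u)$,
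$$G_\delta(x)\le\rho(s\le2u,\ W_\delta\ge x)+G_1\Big(z(2u)+\frac{x-z(2u)}\delta\Big).$$
Integrate over $x>z(u)$. The last term contributes $o(\delta)$, because $G_1$ is integrable at infinity. Thus
$$\int_0^uq_\delta\le uz(u)+\int_{z(u)}^\infty G_\delta\le uz(u)+\int_{\{s\le2u\}}(W_\delta-z(u))_+\,d\rho+o(\delta).$$
The quotient $\delta^{-1}\{(W_\delta-z(u))_+-(z(s)-z(u))_+\}$ is at most $v_+$. As $\delta\to0$, it tends to $v$ if $s<u$ and to $0$ if $s>u$, including when $v=-\infty$. The reverse Fatou lemma and (6) give
$$D(u)=\lim_{\delta\to0}\Big\{\frac{t_\delta}\delta\,u+\frac{r_\delta-1}\delta\int_0^uz\Big\}\qquad\text{for all }u>0 .$$
Now $D(s_0/2)$ and $D(s_0)$ are finite. The two corresponding vectors $(u,\int_0^uz)$ are linearly independent, since $z$ is strictly decreasing. So both coefficients have finite limits $A$ and $B$, and $D(u)=Au+B\int_0^uz$ for all $u$. Differentiating in $u$ concludes the proof. □

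It remains to verify the hypothesis of Lemma 2 without any uniformity in (1). Assume (A$_2$), and let $\mathcal D$ be an open ball whose closure lies in the cone $\{tb:t>0,\ b\in\Omega\}$. By (1) and (4), there are $\epsilon_n\downarrow0$ and Borel sets $\mathcal G_n\subset\mathcal D$ with $|\mathcal D\setminus\mathcal G_n|\le\epsilon_n$ for large $n$, on which $\xi(b)<1$ and
$$\sup_{[\epsilon_n,1/\epsilon_n]}|z_{b,\alpha_n}-z_{\xi(b)}|+\int_0^1|z_{b,\alpha_n}-z_{\xi(b)}|+\Big|\frac{\log a(b,\alpha_n)}{\log(1/\alpha_n)}-\xi(b)\Big|\le\epsilon_n. \tag{7}$$

To each point $x\in\mathbb R^p$ we attach the directions in which $x$ is extreme. Let $H(b,x)=\mathbb P(b^\top X>b^\top x)$, which is continuous by (A$_1$). For integers $j\ge1$, define the open convex set
$$K_{n,j}(x)=\operatorname{conv}\{b\in\mathcal D:H(b,x)<j\alpha_n\}.$$
Carathéodory's theorem and a union bound give
$$H(b,x)\le(p+1)j\alpha_n\qquad\text{for all }b\in K_{n,j}(x). \tag{8}$$
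Fix $\eta\in(0,1/(p+1))$ and put $\eta_j=\eta j^{-4}$. Say that $x$ is *$(n,j)$-suitable for $\beta$* if $K=K_{n,j}(x)$ contains $\beta$ and satisfies
$$\beta+\eta_j(K-K)\subset K,\qquad |K\setminus\mathcal G_n|\le\epsilon_n|K|/\eta_j .$$
Let $\mathcal A_n$ be the set of $\beta\in\mathcal G_n$ such that $-1/\eta\le\xi(\beta)\le1-\eta$, $\operatorname{dist}(\beta,\partial\mathcal D)\ge\eta$, and
$$I_{n,j}(\beta):=\mu_n\big(\beta\in K_{n,j}(X),\ X\text{ is not }(n,j)\text{-suitable for }\beta\big)\le1/j\quad\text{for all }j\ge1. \tag{9}$$

**Lemma 3.** *$\limsup_n|\mathcal D\setminus\mathcal A_n|\to0$ as $\eta\to0$.*

**Proof.** Write $K=K_{n,j}(X)$. For fixed $b$, the variable $H(b,X)$ is uniform on $(0,1)$. So (8) and Fubini's theorem give $\mathbb E|K\cap N|\le(p+1)j\alpha_n|N|$ for every Borel set $N\subset\mathcal D$.

If $K$ is non-empty with centroid $m$, then $m-K\subset p(K-m)$ by a classical result of Minkowski [23]. Hence $K-K\subset(p+1)(K-m)$. Every $\beta\in m+(1-(p+1)\eta_j)(K-m)$ therefore satisfies $\beta+\eta_j(K-K)\subset K$. The remaining points of $K$ have volume at most $p(p+1)\eta_j|K|$. By Fubini's theorem again,
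$$\int_{\mathcal D}I_{n,j}(\beta)\,d\beta\le\frac1{\alpha_n}\Big\{p(p+1)\eta_j\,\mathbb E|K|+\frac{\eta_j}{\epsilon_n}\mathbb E|K\setminus\mathcal G_n|\Big\}\le Cj\eta_j,$$
where $C$ depends only on $p$ and $\mathcal D$. By Markov's inequality, (9) fails on a set of volume at most $C\eta\sum_jj^{-2}$. The conditions on $\xi(\beta)$ and on the distance to the boundary remove a volume that tends to zero with $\eta$, and $|\mathcal D\setminus\mathcal G_n|\to0$. □

The last lemma transfers the type from most directions of a convex set to all directions near $\beta_n$. The definitions of $a_n,Z_n,S_n$ extend to non-unit $\beta_n$, and $Z_n(x)$ denotes the value of $Z_n$ at $X=x$.

**Lemma 4.** *Let $\beta_n\in\mathcal G_n$ with $\xi(\beta_n)\to\xi\in(-\infty,1)$. Fix $j$, and let $x_n$ be $(n,j)$-suitable for $\beta_n$, with $Z_n(x_n)$ bounded. Put $K_n=K_{n,j}(x_n)$ and $W_n(b)=b^\top(X-x_n)/a_n$. There is $\theta>0$ such that, for every sequence $b_n\in\beta_n+\theta(K_n-K_n)$, the variables $W_n(b_n)$ have type $\xi$ and are uniformly $\mu_n$-integrable on $\{S_n<1\}$.*

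**Proof.** Let $q_{n,b}(s)$ be the upper quantile of $W_n(b)$ at level $s\alpha_n$. Choose an integer $m$ with $C:=2^m\ge(p+1)j$. All bounds below hold for large $n$.

*Step 1: bounds on quantiles.* By (8), $\mu_n(W_n(b)>0)\le C$ for $b\in K_n$. So $q_{n,b}(s)\le0$ when $s\ge C$.

For $b\in K_n$, the point $b'=\beta_n+\eta_j(\beta_n-b)$ lies in $K_n$, and
$$\eta_jW_n(b)=(1+\eta_j)W_n(\beta_n)-W_n(b').$$
Fix $s>0$. The variable $W_n(\beta_n)=Z_n-Z_n(x_n)$ is bounded below on $\{S_n<s+C+1\}$. Removing $\{W_n(b')>0\}$ from this event leaves mass at least $s+1$. Hence $q_{n,b}(s)$ is bounded below, uniformly over $b\in K_n$.

*Step 2: directions in $\mathcal G_n$.* Let $b_n\in K_n\cap\mathcal G_n$, and put
$$\xi_n=\xi(b_n),\qquad t_n=q_{n,b_n}(1),\qquad r_n=a(b_n,\alpha_n)/a_n,$$
so that $q_{n,b_n}=t_n+r_nz_{b_n,\alpha_n}$. By (3) and (7),
$$q_{n,b_n}(C)-q_{n,b_n}(2C)=r_n\{(2C)^{-\xi_n}+o(1)\},\qquad t_n-q_{n,b_n}(C)=r_n\Big\{\sum_{i=1}^m2^{-i\xi_n}+o(1)\Big\}.$$
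Since $\xi_n<1$, we have $(2C)^{-\xi_n}\ge1/(2C)$ and $2^{-i\xi_n}\le C(2C)^{-\xi_n}$. Step 1 therefore shows that $r_n$ and $t_n$ are bounded.

The last term of (7), used at $b_n$ and at $\beta_n$, now gives $\limsup\xi_n\le\xi$. It gives $\xi_n\to\xi$ if $1/r_n$ is also bounded. Take $\xi<\xi'<1$. By (3), $0\le z_{\xi_n}(s)\le z_{\xi'}(s/2)$ on $(0,1]$. Together with the middle term of (7), this yields
$$\lim_{L\to\infty}\limsup_n\int(W_n(b_n)-L)_+\,d\mu_n=0. \tag{10}$$

*Step 3: equicontinuity.* By John's theorem [23], there is a Euclidean norm $\|\cdot\|_n$ whose unit ball $E_n$ satisfies $E_n\subset K_n-K_n\subset\sqrt p\,E_n$. Suitability gives $\beta_n+\eta_jE_n\subset K_n$ and $|K_n\setminus\mathcal G_n|=o(|E_n|)$. So the points of $\beta_n+(\eta_j/2)E_n$ are uniformly within $\|\cdot\|_n$-distance $o(1)$ of $K_n\cap\mathcal G_n$.

Take a regular simplex for this norm, with centre $\beta_n$ and circumradius $\eta_j/2$. Move its vertices by $o(1)$ to points $b_{n,0},\dots,b_{n,p}$ of $K_n\cap\mathcal G_n$. The barycentric coordinates are Lipschitz for $\|\cdot\|_n$, uniformly in $n$. They are at least $1/(2p+2)$ on $\beta_n+\theta_0E_n$, for some fixed $\theta_0>0$.

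Put $M_n=\max_iW_n(b_{n,i})_+$, which also satisfies (10). For $b\in\beta_n+\theta_0E_n$, linearity of $W_n$ gives $|W_n(b_{n,i})|\le(2p+2)\{M_n+W_n(b)_-\}$ for all $i$. Hence, for $b,b'$ in this ball,
$$|W_n(b')-W_n(b)|\le C_1\|b'-b\|_n\,\{M_n+W_n(b)_-\}. \tag{11}$$
On $\{S_n<1\}$, the variable $W_n(\beta_n)$ is bounded below and is at most $M_n$. Taking $b=\beta_n$ in (11) proves the uniform integrability.

Next, let $0<s'<s$, and choose $L$ with $\mu_n(M_n>L)<s-s'$. The event $\{W_n(b)>q_{n,b}(s),\ M_n\le L\}$ has mass larger than $s'$, and $W_n(b)_-$ is bounded on it by Step 1. So (11) gives, for $b,b'\in\beta_n+\theta_0E_n$,
$$q_{n,b}(s)\le q_{n,b'}(s')+C_2(s,s')\,\|b-b'\|_n. \tag{12}$$

*Step 4: conclusion.* By (12),
$$q_{n,b}(1/2)-q_{n,b}(1)\ge z(0.6)-z(0.9)-o(1)-C_3\|b-\beta_n\|_n .$$
The left-hand side is $a(b,\alpha_n)/a_n$. It is therefore bounded away from zero on $\beta_n+\theta_1E_n$, for some $\theta_1\in(0,\theta_0]$. By Step 2, for every sequence $b'_n\in\mathcal G_n$ in this ball, $W_n(b'_n)$ has type $\xi$, with $t_n$, $r_n$ and $1/r_n$ bounded.

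Any sequence $b_n\in\beta_n+(\theta_1/2)E_n$ is within $o(1)$ of such a sequence $b'_n$. For $s'<s<s''$, (12) gives
$$q_{n,b'_n}(s'')-o(1)\le q_{n,b_n}(s)\le q_{n,b'_n}(s')+o(1).$$
By continuity of $z$, $W_n(b_n)$ has type $\xi$. Take $\theta=\theta_1/(2\sqrt p)$. □

### 6.2. Proofs of main results

**Proof of Theorem 1 and Theorem 2(i).** The radial projections of finitely many balls $\mathcal D$ cover $\Omega$ up to measure $\epsilon/2$. On each projection, $\sigma$ is absolutely continuous with respect to the image of Lebesgue measure on $\mathcal D$. By Lemma 3, for small $\eta$, we may take for $\mathcal B_n$ the union of the projections of large compact subsets of the sets $\mathcal A_n$. Passing to subsequences and rescaling $\beta_n$ by bounded factors, it suffices to consider $\beta_n\in\mathcal A_n$ for a single ball, with $\xi(\beta_n)\to\xi$. By (7), $\beta_n^\top X$ has type $\xi\le1-\eta$.

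Let $V_n$ be a score such that, for some $L\ge1$ and all large $n$,
$$\|b_n\|\le L,\qquad\mu_n(V_n>0)\le L,\qquad\mu_n(S_n<L,\ V_n>-L)\ge1/L. \tag{13}$$
The set $F_n=\{x:1/(2L)<S_n(x)<L,\ V_n(x)>-L\}$ satisfies $\mu_n(X\in F_n)\ge1/(2L)$. Choose $\delta>0$ with $\delta L<\min\{\eta,\ z(L)-z(2L)\}$. For large $n$ and all $x\in F_n$, we have $Z_n(x)+\delta V_n(x)>z_{\beta_n,\alpha_n}(2L)$. Consequently,
$$H(\beta_n+\delta b_n,x)/\alpha_n\le\mu_n(V_n>0)+2L\le3L .$$
Fix $j>3L$. Both $\beta_n$ and $\beta_n+\delta b_n$ then belong to $K_{n,j}(x)$ for all $x\in F_n$. Since $1/(2L)>1/j$, (9) provides a point $x_n\in F_n$ that is $(n,j)$-suitable for $\beta_n$.

The sequence $Z_n(x_n)$ is bounded, and $\delta b_n\in K_n-K_n$. Lemma 4 shows that $Z_n+\delta'V_n$ has type $\xi$ for $0<\delta'\le\theta\delta$. By linearity of $W_n$, it also shows that $Z_n$ and $V_n-V_n(x_n)$ are uniformly integrable on $\{S_n<1\}$.

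Every admissible score satisfies (13). Lemma 2 therefore proves Theorem 2(i).

Suppose now that Theorem 1 fails. Along a subsequence, there are then $\beta_n$ as above and unit vectors $b_n$ with $\mathbb P(\mathcal T(b_n,\alpha_n)\mid\mathcal T(\beta_n,\alpha_n))\ge\chi$, for which the infimum in $\Delta_\chi$ stays away from zero. The score $V_n=(b_n^\top X-Q(b_n,\alpha_n))/a_n$ satisfies (13).

Put $V'_n=V_n-V_n(x_n)-L$. Then $V'_n\le V_n$, and $V'_n$ is uniformly integrable on $\{S_n<1\}$. It is thus admissible along a further subsequence. With $A,B$ given by tail-linearity, the functions
$$s\mapsto\int_{\{S_n<s\}}(V'_n-A-BZ_n)\,d\mu_n$$
tend to zero pointwise on $[0,1]$ and are equicontinuous, both by uniform integrability. They converge uniformly, which is a contradiction. □

**Proof of Theorem 2(ii).** Let $N$ be a compact neighbourhood of $\beta$ in the sphere on which (1) is uniform. For $\alpha$ in a compact subset of $(0,1)$, the scale $a(b,\alpha)$ is bounded above on $N$. It is also bounded away from zero, since otherwise some hyperplane would have positive probability. As $a(b,\alpha/2)/a(b,\alpha)\to2^{\xi(b)}$ uniformly, the first limit in (4) is uniform on $N$.

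Let $V_n$ be admissible. For small $\delta$, the unit vector $u_n$ along $\beta+\delta b_n$ lies in $N$. Consider any subsequence on which $\xi(u_n)\to\xi'$. There, $Z_n+\delta V_n$ has type $\xi'$, with $r_n=\|\beta+\delta b_n\|\,a(u_n,\alpha_n)/a_n$. By Lemma 1, $\log r_n$ is bounded, so (4) forces $\xi'=\xi(\beta)$. Hence $Z_n+\delta V_n$ has type $\xi(\beta)$, and Lemma 2 applies. □

**Proof of Proposition 1.** Put $G=g(\beta^\top X)$, $U(t)=g(Q(\beta,t))$ and $m=\mathbb E\zeta^{1/\gamma}$. Then $G=U(\alpha_nS_n)$ almost surely, and $U$ is regularly varying at zero with index $-\gamma$.

Breiman's lemma [9] gives $\mathbb P(G\zeta>y)\sim m\,\mathbb P(G>y)$. Markov's inequality gives $\mathbb P(|\varepsilon|>\theta y)=o(\mathbb P(G>y))$ for every $\theta>0$. Hence $y_n\sim m^\gamma U(\alpha_n)$, and the events $\{Y>y_n\}$ and $\{G\zeta>y_n\}$ differ by probability $o(\alpha_n)$.

Finally, $\mathbb P(G\zeta>y_n\mid X)=w_n(S_n)$, where $w_n(s)=\mathbb P(\zeta>y_n/U(\alpha_ns))$ on $(0,1/\alpha_n)$. We have $w_n\to w$ almost everywhere and $\int w_n\to1=\int w$. Scheffé's lemma yields (M), and $w(0+)=1$. □

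**Proof of Theorem 3.** For $A,B\in\mathbb R$, define
$$\ell(s,v)=w(s)\psi(v-1)+(1-w(s))\psi(v_+),\qquad \mathcal R(A,B)=\int_0^\infty\ell(s,A+Bz(s))\,ds .$$
Let $\Theta=\{(A,B):B>0,\ A+Bz(\infty)<0\}$ and $\mathcal R^*=\inf_\Theta\mathcal R$.

*Step 1: scores built on the true index.* By (M), (A$_4$) and Fatou's lemma, $\int w|z|^r<\infty$. Since $\int w=1$, there is $u$ with $z(u)<\int wz$. The convex function $B\mapsto\mathcal R(-Bz(u),B)$ is finite on $[0,\infty)$ and equals $\psi(-1)$ at zero. Its right derivative there is $\psi'(-1)\int w\,(z-z(u))<0$. Hence
$$\mathcal R^*<\psi(-1).$$

We claim that, for $(A,B)\in\Theta$,
$$\hat R_n(A+BZ_n)\to\mathcal R(A,B)\quad\text{in probability.} \tag{14}$$
The variable $(A+BZ_n)_+$ vanishes outside a fixed window $\{S_n<M\}$, on which $|Z_n|^r$ is uniformly integrable by (4). With $T_i^0=\mathbb 1_{\{Y_i>y_n\}}$ in place of $T_i$, (14) thus follows from (M) and (A$_4$), by truncation and Chebyshev's inequality. Moreover,
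$$\sum_i|T_i-T_i^0|=\Big|\sum_iT_i^0-k\Big|=o_P(k). \tag{15}$$
With probability tending to one, all indices with $T_i\neq T_i^0$ satisfy $Y_i>y(2\alpha_n)$. By (A$_4$), they contribute $o_P(1)$ to the criterion. This proves (14).

*Step 2: the limit of the fitted score.* Let $\mathcal C$ be the class of sets $\{(x,y):V(x)>0,\ \beta^\top x\in I,\ y\in J\}$, where $V$ is affine and $I,J$ are intervals. It has a finite Vapnik–Chervonenkis dimension $d$. Let $\mathbb P_n$ be the empirical measure. The relative deviation inequality [7, Theorem 5.1] shows that, with probability at least $1-2/n$, for all $E\in\mathcal C$,
$$|\mathbb P_n(E)-\mathbb P(E)|^2\le4\max\{\mathbb P_n(E),\mathbb P(E)\}\,\frac{d\log(2n+1)+\log(4n)}n .$$
Since $k/\log n\to\infty$, it follows that
$$\sup_{E\in\mathcal C}\frac{|\mathbb P_n(E)-\mathbb P(E)|}{\alpha_n+\mathbb P(E)}\to0\quad\text{in probability.} \tag{16}$$

From any subsequence, extract one along which (15) and (16) hold almost surely, as does (14) at each point of a minimizing sequence in $\Theta$. Fix such a realization. It suffices to prove the conclusions along some subsequence of every further subsequence.

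Now $V_n=\hat V(X)=(b_n^\top X-c_n)/a_n$ is a deterministic score, and $\limsup\hat R_n(\hat V)\le\mathcal R^*$. Each sample point with $\hat V>2$ adds at least $\psi(1)/k$ to the criterion. So $\mu_n(V_n>2)$ is bounded, by (16).

Extract a limit $\rho=ds\,\kappa(s,dv)$. By (M), the images under $(S_n,V_n)$ of $\mu_n$ restricted to $\{Y>y_n\}$ and to its complement converge to $w\rho$ and $(1-w)\rho$. To see this for measurable $w$, approximate it in $L^1$ by continuous functions and recall that the first marginal is Lebesgue measure. By (15) and (16), the corresponding empirical measures, normalized by $k$, have the same limits. Fatou's lemma for weak convergence [6] gives
$$\int\ell\,d\rho\le\liminf\hat R_n(\hat V)\le\limsup\hat R_n(\hat V)\le\mathcal R^*. \tag{17}$$

The function $\psi$ grows at least linearly, and $w$ is bounded below near zero. So (17) shows that $v$ is $\rho$-integrable on some window. It also shows that $V_n$ is tight given $Y>y_n$, because $w\rho$ is a probability measure. If $\|b_n\|\to\infty$ along a subsequence, then $V_n/\|b_n\|\to0$ in conditional probability, contradicting (A$_3$). Thus $V_n-2$ is admissible.

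*Step 3: Jensen's inequality.* We now use the argument of [21] on the limit measure. By tail-linearity, $\kappa(s,\cdot)$ has mean $A+Bz(s)$. Hence
$$\mathcal R(A,B)\le\int\ell\,d\rho\le\mathcal R^*<\psi(-1).$$
Since $w$ is integrable, finiteness of $\mathcal R(A,B)$ forces $\lim_{s\to\infty}(A+Bz(s))\le0$. If $B\le0$, then $A+Bz\le0$ everywhere and $\mathcal R(A,B)\ge\psi(-1)$, which is impossible. So $B>0$, and $(A-\epsilon,B)\in\Theta$ for all $\epsilon>0$. Letting $\epsilon\to0$ gives $\mathcal R(A,B)\ge\mathcal R^*$ by dominated convergence.

Jensen's inequality is therefore an equality. By strict convexity of $\psi$, we have $\rho$-almost everywhere
$$v=A+Bz(s)\ \text{ if }w(s)>0,\qquad v_+=(A+Bz(s))_+\ \text{ in all cases.} \tag{18}$$
The first identity shows that $V_n-A-BZ_n\to0$ in probability given $Y>y_n$. This affine function has slope $(b_n-B\beta)/a_n$, so (A$_3$) forces $b_n\to B\beta$. This proves (i). It also gives $V_n/\|b_n\|-Z_n\to A/B$ in probability given $Y>y_n$, which is (ii).

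*Step 4: alarm regions.* Put $s_1=1-\mathcal R^*/\psi(-1)>0$, and let $s<s_1$. Then $v_0=A+Bz(s)$ is positive. Otherwise we would have
$$\mathcal R(A,B)\ge\psi(-1)\int_s^\infty w\ge\psi(-1)(1-s)>\mathcal R^*.$$
All inequalities in (17) are equalities. So the contribution to $\hat R_n(\hat V)$ of the points with $S_n(X_i)>M$ vanishes as $n\to\infty$ and then $M\to\infty$. Among these points, $k(\int_M^\infty w+o(1))$ have $T_i=1$. Each of the others contributes at least $\psi(v_0)/k$ if $\hat V(X_i)>v_0$. By (16),
$$\lim_{M\to\infty}\limsup_n\mu_n(S_n>M,\ V_n>v_0)=0 .$$
Together with the second identity in (18), this shows that $\{V_n>v_0\}$ and $\{S_n<s\}$ differ by $\mu_n$-mass $o(1)$. The events $\{V_n>v_0\}$ and $\mathcal T(\hat\beta,s\alpha_n)$ are nested, and both have mass $s+o(1)$. This proves (iii). □

**Proof of Corollary 1.** Part (ii) follows from Theorems 2(ii) and 3. For (i), fix $\epsilon'>0$ and take the sets $\mathcal B_n$ of Theorem 2(i), which depend only on the law of $X$, on $(\alpha_n)$ and on $\epsilon'$. If $\beta$ belongs to infinitely many of them, the constant sequence $\beta$ is tail-linear along $\{n:\beta\in\mathcal B_n\}$. Theorem 3 gives
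$$\mathbb 1_{\mathcal B_n}(\beta)\,\mathbb P_\beta(\|\hat\beta-\beta\|>\epsilon)\to0$$
for almost every $\beta$. By dominated convergence, the upper limit of the integral is at most $\epsilon'$, which is arbitrary. □

## References

[1] A. Aghbalou, F. Portier, A. Sabourin, C. Zhou, Tail inverse regression: dimension reduction for prediction of extremes, Bernoulli 30 (2024) 503–533.

[2] J. Arbel, S. Girard, H. Lorenzo, Shrinkage for extreme partial least-squares, arXiv:2403.09503 (2024).

[3] A. V. Asimit, E. Furman, Q. Tang, R. Vernic, Asymptotics for risk capital allocations based on conditional tail expectation, Insur. Math. Econ. 49 (2011) 310–324.

[4] G. Balkema, P. Embrechts, High Risk Scenarios and Extremes: A Geometric Approach, European Mathematical Society, Zürich, 2007.

[5] B. Bobbia, S. Stoev, On the optimal prediction of extreme events, arXiv:2606.26270 (2026).

[6] V. I. Bogachev, Weak Convergence of Measures, American Mathematical Society, Providence, 2018.

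[7] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005) 323–375.

[8] M. Bousebata, G. Enjolras, S. Girard, Extreme partial least-squares, J. Multivariate Anal. 194 (2023) 105101.

[9] L. Breiman, On some limit theorems similar to the arc-sin law, Theory Probab. Appl. 10 (1965) 323–331.

[10] M. Denuit, C. Y. Robert, Large-loss behavior of conditional mean risk sharing, ASTIN Bull. 50 (2020) 1093–1122.

[11] M. L. Eaton, A characterization of spherical distributions, J. Multivariate Anal. 20 (1986) 272–276.

[12] S. Engelke, N. Gnecco, A. Sabourin, Extrapolation in statistical learning with extreme value theory, arXiv:2605.01909 (2026).

[13] L. Gardes, Tail dimension reduction for extreme quantile estimation, Extremes 21 (2018) 57–95.

[14] S. Girard, C. Pakzad, Functional Extreme-PLS, arXiv:2410.05517 (2024).

[15] C. Gouriéroux, J.-P. Laurent, O. Scaillet, Sensitivity analysis of values at risk, J. Empir. Finance 7 (2000) 225–245.

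[16] L. de Haan, A. Ferreira, Extreme Value Theory: An Introduction, Springer, New York, 2006.

[17] P. Hall, K.-C. Li, On almost linearity of low dimensional projections from high dimensional data, Ann. Stat. 21 (1993) 867–889.

[18] H. Hult, F. Lindskog, On Kesten's counterexample to the Cramér–Wold device for regular variation, Bernoulli 12 (2006) 133–142.

[19] H. Ichimura, Semiparametric least squares (SLS) and weighted SLS estimation of single-index models, J. Econometrics 58 (1993) 71–120.

[20] K.-C. Li, Sliced inverse regression for dimension reduction, J. Am. Stat. Assoc. 86 (1991) 316–327.

[21] K.-C. Li, N. Duan, Regression analysis under link violation, Ann. Stat. 17 (1989) 1009–1052.

[22] S. A. Padoan, S. Rizzelli, M. Schiavone, Marginal expected shortfall inference under multivariate regular variation, arXiv:2304.07578 (2023).

[23] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second edition, Cambridge University Press, 2014.

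[24] W. Xu, H. J. Wang, D. Li, Extreme quantile estimation based on the tail single-index model, Stat. Sinica 32 (2022) 893–914.
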